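# The Role of the Basis in the Discrete Empirical Interpolation Method – a sharp bound for random subspaces and a limit on the best basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indices chosen by the Discrete Empirical Interpolation Method (DEIM) depend on the basis that represents the approximation subspace. We determine how large this effect is for a uniformly random $m$-dimensional subspace of $\mathbb R^n$, where $m\to\infty$, $n\ge 2m$ and $\log n=o(m)$. With probability tending to one, the largest DEIM error constant over all orthonormal bases is
$$2^{(1+o(1))\sqrt{2\log_2\binom nm}}.$$
Thus, on most subspaces, the factor $2^m$ in the known a priori bound can be lowered to this quantity and no further. The same formula holds for pivoted QR selection over all bases, orthonormal or not. On most subspaces that selection also admits no bound polynomial in $n$ and the condition number of the basis. Finally, we construct subspaces on which DEIM has error constant above $\sqrt n$ in every basis, and misses the optimum by a factor of order at least $\sqrt m$.

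## 1. Introduction

A reduced model of a large nonlinear system is useful only if its nonlinear term can be evaluated cheaply. DEIM [1] achieves this by computing a few entries of that term and interpolating them from a low-dimensional subspace. Its accuracy depends on which entries are computed.

### 1.1. DEIM and its error constant

Let $\mathcal U\subset\mathbb R^n$ have dimension $m<n$ and orthonormal basis $U=[u_1,\dots,u_m]$. For a set $S$ of $m$ indices, let $U_S$ consist of the corresponding rows. Interpolation at $S$ satisfies [1]
$$\|f-UU_S^{-1}f_S\|_2\le \mathbf c(S)\,\|f-UU^Tf\|_2,\qquad \mathbf c(S)=\|U_S^{-1}\|_2 .$$
The constant $\mathbf c(S)$ depends only on $\mathcal U$ and $S$. We set it to $\infty$ if $U_S$ is singular.

At step $k$, DEIM subtracts from $u_k$ the combination of $u_1,\dots,u_{k-1}$ that matches it at the indices $p_1,\dots,p_{k-1}$ already chosen. It then takes $p_k$ where the residual has largest modulus. This is LU factorization with partial pivoting. Sorensen and Embree [9] proved that $\mathbf c(S)<\sqrt{nm/3}\;2^m$, and constructed a basis with exponential growth.

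Drmač and Gugercin [4] introduced Q-DEIM, which takes the first $m$ pivots of the column pivoted QR factorization of $U^T$. Their analysis covers an arbitrary basis $F$ of $\mathcal U$, with condition number $\kappa(F)$, and gives
$$\mathbf c(S)\le \kappa(F)\,\sqrt{n-m+1}\;\frac{\sqrt{4^m+6m-1}}{3}.\tag{1.1}$$

### 1.2. Dependence on the basis

Q-DEIM makes the same selection for all orthonormal bases of $\mathcal U$, whereas DEIM does not. As stressed in [4], this matters when the snapshot singular values cluster, because the data then determine the subspace much better than the basis. In the experiments of [4], with random subspaces and random changes of basis, the DEIM constant nevertheless stays far below $2^m$.

This suggests that large growth might be confined to exceptional subspaces. *On a typical subspace, what is the best a priori bound that holds for every basis?* The authors of [4] also raise the problem of finding the most favorable basis for DEIM. *Can a good basis always make DEIM nearly optimal?*

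### 1.3. Earlier work and outline

Chen, Liu, He and Dong [2] showed that Q-DEIM has no polynomial bound, even for orthonormal input. Their examples, like the one in [9], use specially constructed subspaces.

For a square Gaussian matrix in its given basis, partial pivoting has polynomial growth with high probability, by work of Huang and Tikhomirov [6] and Urschel [13]. Spielman and Yu [10] bound the small probability of large growth from below. Closest to our approach is Trefethen's estimate of the last pivot [12]. He observes that large growth forces a random null vector to have many small entries. Our upper bound is his argument combined with a union bound over sets of rows.

Our main contribution is the matching lower bound. It shows that almost every subspace contains a badly conditioned set of rows that DEIM will choose in a suitable basis. We state the result in §2 and carry out the construction in §3. In §4 we answer the second question in the negative. We work over the reals and in exact arithmetic.

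## 2. The worst basis of a random subspace

### 2.1. Pivot chains

We first describe the possible outputs of DEIM without reference to a basis. A *chain* of length $M$ consists of indices $p_1,\dots,p_M$ and vectors $\ell_1,\dots,\ell_M\in\mathcal U$ such that
$$\ell_k(p_j)=0\quad(j<k),\qquad \ell_k(p_k)=1,\qquad \mu_k:=\max_{i\ne p_k}|\ell_k(i)|\le1 .$$
It is *strict* if every $\mu_k<1$.

**Lemma 2.1.**

* (a) The indices returned by DEIM or Q-DEIM on any basis of $\mathcal U$ are those of a chain of length $m$.
* (b) For every chain there is an orthonormal basis on which DEIM, with suitable tie breaking, begins with $p_1,\dots,p_M$. If the chain is strict, there are no ties in these steps.
* (c) If $0\ne y\perp\mathcal U$, then $\mathbf c(S)\ge\|y_S\|_2/\|y_{S^c}\|_2$.

*Proof.* (a) For DEIM, normalize the residuals. For a pivoted factorization $F^T\Pi=QR$, normalize the columns of $FQ=\Pi R^T$ and use $|R_{kk}|\ge|R_{kj}|$.

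(b) Apply Gram–Schmidt to $\ell_1,\dots,\ell_M$ and complete to an orthonormal basis. If DEIM has chosen $p_1,\dots,p_{k-1}$, its next residual is a nonzero vector in $\operatorname{span}(\ell_1,\dots,\ell_k)$ that vanishes at these indices. It is therefore a multiple of $\ell_k$.

(c) We have $\|U_S^Ty_S\|_2=\|U_{S^c}^Ty_{S^c}\|_2\le\|y_{S^c}\|_2$. ∎

Let $\mathbf c_{\max}(\mathcal U)$ and $\mathbf c_{\min}(\mathcal U)$ be the largest and smallest constants that DEIM can produce on an orthonormal basis of $\mathcal U$, with any tie breaking. By the lemma, these are the extreme values of $\mathbf c$ over chains of length $m$.

### 2.2. A sharp a priori bound

A uniformly random subspace is the range of an $n\times m$ matrix $G$ with independent standard Gaussian entries. Our asymptotic statements concern the regime
$$m\to\infty,\qquad n\ge2m,\qquad \ln n=o(m),\tag{2.1}$$
and "with high probability" means with probability tending to one. Put $H=\ln\binom nm$. From $m\ln(n/m)\le H\le m\ln n$ we obtain
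$$H\ge m\ln 2,\qquad H=o(m^2),\qquad \ln n\le\ln m+H/m=o(\sqrt H).\tag{2.2}$$

**Theorem 2.2.** Let $\mathcal U$ be a uniformly random $m$-dimensional subspace of $\mathbb R^n$.

* (i) Let $n>m$ and $\tau=\sqrt{2\log_2\binom n{m+1}}$. With probability at least $1-(m+1)^{-3/2}2^{-\tau/2}$,
$$\mathbf c_{\max}(\mathcal U)\le 2\sqrt n\,(m+1)^3\,2^{\tau}.$$
* (ii) In the regime (2.1),
$$\frac{\log_2\mathbf c_{\max}(\mathcal U)}{\sqrt{2\log_2\binom nm}}\longrightarrow1\quad\text{in probability.}$$
The same limit holds for the largest constant produced by Q-DEIM over all bases of $\mathcal U$, not necessarily orthonormal. Neither limit depends on the tie breaking rule.
* (iii) Fix $0<\alpha\le1/2$. In the regime (2.1), with high probability $\mathcal U$ has a basis $F$ whose Q-DEIM selection $S$ satisfies
$$\mathbf c(S)\ge e^{\sqrt{\alpha H}},\qquad\text{while}\qquad \kappa(F)\le e^{2\alpha\sqrt{\alpha H}}.$$

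The lower bounds rest on the following proposition, which is proved in §3.

**Proposition 2.3.** Fix $0<\alpha<1$ and $0<\gamma<\ln(1+\alpha)$. In the regime (2.1), with high probability there are indices $p_1,\dots,p_M$, $M<m$, and a basis $L=[\ell_1,\dots,\ell_m]$ of $\mathcal U$, with $\|\ell_k\|_\infty=1$ and $\kappa(L)\le n^{O(1)}$, such that:

* (a) these indices and $\ell_1,\dots,\ell_M$ form a strict chain, and $\ell_{M+1},\dots,\ell_m$ vanish at $p_1,\dots,p_M$;
* (b) every $S\supset\{p_1,\dots,p_M\}$ has $\ln\mathbf c(S)\ge\sqrt{2\gamma H}$;
* (c) $\displaystyle\sum_{k\le M}\ln\frac1{1-\mu_k^2}\le\sqrt{2H/\gamma}\;\ln\frac1{1-\alpha^2}$.

*Proof of Theorem 2.2.* **The upper bound.** Consider a chain of length $m$ with index set $S$, and any further index $p_{m+1}\notin S$. Let $y\perp\mathcal U$ be a unit vector supported on these $m+1$ indices. Write $\eta_j=|y(p_{m+1-j})|$ for $0\le j\le m$. Orthogonality to the chain vectors gives $\eta_j\le\eta_0+\dots+\eta_{j-1}$ for $j\ge1$. Hence
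$$\eta_0+\dots+\eta_j\le2^j\eta_0 .\tag{2.3}$$

Row $p_{m+1}$ of $UU_S^{-1}$ equals $-y_S^T/y(p_{m+1})$, so its norm is at most $1/\eta_0$. The rows in $S$ have norm one. Suppose that $\mathbf c(S)>\sqrt n\,2^t$ for a positive integer $t$. Since $\mathbf c(S)\le\|UU_S^{-1}\|_F$, some choice of $p_{m+1}$ has $\eta_0<2^{-t}$. By (2.3) and $\|y\|_1\ge1$, this forces $t\le m-1$. It also gives
$$\eta_j<2^{j-t},\qquad j=0,\dots,t-1 .$$

For a fixed set of $m+1$ rows of $G$, the unit left null vector is almost surely unique up to sign. With a random sign, it is uniform on the sphere. Any $t\le m-1$ of its coordinates have joint density at most
$$\frac{\Gamma(\frac{m+1}2)}{\pi^{t/2}\,\Gamma(\frac{m+1-t}2)}\le\Big(\frac{m+1}{2\pi}\Big)^{t/2}.$$
The inequalities above define a box of volume $2^t2^{-t(t+1)/2}$. Summing over sets of rows and ordered choices of $t$ coordinates gives
$$\mathbb P\big(\mathbf c_{\max}>\sqrt n\,2^t\big)\le\binom n{m+1}(m+1)^{3t/2}\,2^{-t(t+1)/2}.$$
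For $t=\lceil\tau+3\log_2(m+1)\rceil$ the right side is at most $2^{-t/2}$. This proves (i). Both upper bounds in (ii) follow from (i), Lemma 2.1(a), (2.2) and $\binom n{m+1}\le n\binom nm$.

**The lower bound for DEIM.** Proposition 2.3 and Lemma 2.1(b) give an orthonormal basis on which DEIM has $\ln\mathbf c(S)\ge\sqrt{2\gamma H}$. Taking $\alpha$ close to one allows any fixed $\gamma<\ln2$. Since $\sqrt{2H\ln2}/\ln 2=\sqrt{2\log_2\binom nm}$, this proves (ii) for DEIM.

**The lower bounds for Q-DEIM.** We grade the columns of $L$, as in Kahan's matrix [7]. Set $\omega_1=1$ and
$$\omega_{k+1}^2=\omega_k^2(1-\mu_k^2)(1-1/m),\qquad k\le M,$$
so that $\mu_k^2\omega_k^2<\omega_k^2-\omega_{k+1}^2$. Let column $k$ of $F$ be $\omega_k\ell_k$ for $k\le M$, and $\omega_{M+1}\ell_k/\sqrt m$ for $k>M$.

Suppose that Q-DEIM has chosen $p_1,\dots,p_{k-1}$, where $k\le M$. These rows of $F$ span the first $k-1$ coordinate directions, so the next index maximizes $\sum_{j\ge k}F_{ij}^2$. There are three cases.

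* For $i=p_k$, the sum equals $\omega_k^2$.
* For $i=p_l$ with $k<l\le M$, telescoping shows that it is less than $(\omega_k^2-\omega_l^2)+\omega_l^2$.
* For $i$ outside the chain, it is less than $(\omega_k^2-\omega_{M+1}^2)+\omega_{M+1}^2$.

Thus Q-DEIM begins with $p_1,\dots,p_M$, which completes the proof of (ii).

Finally, $\kappa(F)\le\kappa(L)\sqrt m/\omega_{M+1}$. For $\alpha\le1/2$ take $\gamma=\alpha/2$. Part (b) of the proposition gives $\ln \mathbf c(S)\ge\sqrt{\alpha H}$. Part (c) and (2.2) give, for large $m$,
$$\ln\kappa(F)\le\sqrt{H/\alpha}\cdot\tfrac43\alpha^2+O(\ln n)\le2\alpha\sqrt{\alpha H}.$$
This proves (iii). ∎

**Example 2.4.** For $n=2m$, the worst orthonormal basis of a typical subspace gives $\mathbf c=4^{(1+o(1))\sqrt m}$. For $n=m^2$, it gives $\log_2\mathbf c=(1+o(1))\sqrt{2m\log_2m}$. Any orthonormal basis consists of the left singular vectors of a snapshot matrix with distinct but arbitrarily close singular values. The bad bases therefore occur in the clustered situation described in §1.2.

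**Remark 2.5.** Fix $A\ge1$ and take $\alpha<1/(2A)$ in (iii). By (2.2), the estimate (1.1) cannot be replaced by $\mathbf c(S)\le(n\,\kappa(F))^A$. This remains true if a fixed fraction of subspaces, arbitrarily close to one, is excluded.

## 3. Constructing ill-conditioned chains

By (2.3), a chain can follow a linear dependency whose coefficients decay by a factor of up to two per step. A random dependency has $D$ such coefficients with probability roughly $2^{-D^2/2}$, and there are roughly $\binom nm$ dependencies to choose from. This explains the exponent in Theorem 2.2. We must prove that such a dependency exists, and that its rows can win the pivot search against all other rows.

We use three standard facts; see [3, 8].

* **(G1)** If $f$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\sigma^2)}$.
* **(G2)** The singular values of an $a\times b$ standard Gaussian matrix $Z$, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
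* **(G3)** For the same $Z$, the polar factor $Z(Z^TZ)^{-1/2}$ is uniformly distributed and independent of $Z^TZ$. The law of $Z^TZ$ is invariant under orthogonal conjugation. Its lower Cholesky factor has independent entries, standard Gaussian below the diagonal and $\chi_a,\dots,\chi_{a-b+1}$ on it.

### 3.1. Graded dependencies

Choose $\beta<\alpha$ with $\ln(1+\beta)>\gamma$. For an integer $w>1/\beta$, define $\rho\in(0,1)$ by
$$\beta(\rho+\rho^2+\dots+\rho^w)=1 .$$
As $w\to\infty$, we have $\rho\to1/(1+\beta)$. Fix $w$ so that $\lambda:=\ln(1/\rho)>\gamma$. Then fix $\eta,\varepsilon\in(0,1)$ with $(1+\eta)\beta<\alpha$ and $(1-\varepsilon)^4\lambda>\gamma$. Implied constants may depend on these choices, and $m$ is assumed large. Set
$$D=\big\lfloor(1-\varepsilon)\sqrt{2H/\lambda}\big\rfloor,\qquad K=\lfloor(1-\varepsilon)D\rfloor,\qquad s=m-D,\qquad u=D(D/m)^{1/4}.$$
By (2.2), $\sqrt m=O(D)$ and $D=o(m)$, and therefore
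$$\ln n=o(u),\qquad D\sqrt{D/m}=o(u),\qquad u\ln(m/D)=o(D).\tag{3.1}$$

Let $I$ be a set of $s$ row indices, and let $J=(j_0,\dots,j_D)$ be a tuple of $D+1$ other distinct indices. Let $Q_1=[q_1,\dots,q_s]$ be obtained by Gram–Schmidt from the rows of $G_I$, taken in increasing order. Complete it to an orthogonal matrix $[Q_1,Q_2]$ depending only on $G_I$. Then
$$Z=G_JQ_2\in\mathbb R^{(D+1)\times D}$$
is standard Gaussian. It is independent of $G_I$, of $G_JQ_1$, and of the rows outside $I\cup J$, taken jointly. Vectors and matrices of these smaller dimensions are indexed from zero.

Let $y$ be the left null vector of $Z$ with $y_0=1$. Call the pair $(I,J)$ *graded* if
$$\rho^j\le y_j\le(1+\eta)\rho^j,\qquad j=1,\dots,D.$$
The vector $y$ is distributed as $g/g_0$ for a standard Gaussian vector $g$. When $g_0\in[1/2,1]$, the condition on $g_j$ defines a subinterval of $[0,2]$ of length at least $\eta\rho^j/2$. The probability $\varphi_0$ of being graded therefore satisfies
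$$\ln\varphi_0\ge-\lambda D^2/2-O(D)\ge-(1-\varepsilon)^2H-O(D).\tag{3.2}$$

Put $M=s+K$, and let $p_1,\dots,p_M$ list $I$ in increasing order, followed by $j_0,\dots,j_{K-1}$. Since $y^TG_J$ lies in the row space of $G_I$, the vector $y$ extends to a vector orthogonal to $\mathcal U$ and supported on $I\cup J$. For a graded pair and any $S\supset\{p_1,\dots,p_M\}$, Lemma 2.1(c) gives
$$\ln\mathbf c(S)\ge K\lambda-O(1)=(1-\varepsilon)^2\sqrt{2\lambda H}-O(1)\ge\sqrt{2\gamma H}.\tag{3.3}$$

### 3.2. From a graded dependency to a chain

**Lemma 3.1.** Condition on $(I,J)$ being graded. With probability at least $1-e^{-u}$, there is an $m\times m$ matrix $X$ with $\kappa(X)=O(D^{3/2})$ such that the columns of $GX$, scaled to unit maximum norm, satisfy parts (a) and (c) of Proposition 2.3.

*Proof.* We take $X=[Q_1,X_2]$ and treat the two blocks in turn.

**The first $s$ pivots.** The matrix $GQ_1$ is independent of $Z$, so the conditioning does not affect it. Its column $Gq_k$ vanishes at $p_1,\dots,p_{k-1}$. The entry at $p_k$ has law $\chi_{m-k+1}$, and each remaining entry is standard Gaussian.

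Except with probability $2nme^{-2u}+me^{-\Omega(D)}$, the pivot entries are at least $\frac12\sqrt{m-k+1}$ and all other entries have modulus at most $2\sqrt u$. Then $\mu_k^2\le16u/(m-k+1)=o(1)$ for $k\le s$, and by (3.1),
$$\sum_{k\le s}\ln\frac1{1-\mu_k^2}\le32u\ln(m/D)=o(D).\tag{3.4}$$

**A model for the remaining columns.** Comparing coefficients shows that
$$1-\beta(z+\dots+z^w)=(1-z/\rho)\,h(z),$$
where
$$h(z)=\sum_{j=0}^{w-1}h_jz^j,\qquad h_j=\beta(\rho+\dots+\rho^{w-j}).$$
Here $1=h_0>\dots>h_{w-1}>0$. Thus $(1-z)h(z)=1-\psi(z)$, where $\psi(0)=0$ and the coefficients of $\psi$ are nonnegative with sum one. By induction, the coefficients of $1/(1-\psi)$ lie in $[0,1]$. Those of $1/h=(1-z)/(1-\psi)$ consequently lie in $[-1,1]$. The $D\times D$ lower triangular Toeplitz matrix $T_h$ with symbol $h$ therefore has $\|T_h\|_2\le w$ and $\|T_h^{-1}\|_2\le D$.

Let $B$ be the $(D+1)\times D$ bidiagonal matrix with $1$ on the diagonal and $-1/\rho$ below it. Its singular values lie in $[1/\rho-1,\,1/\rho+1]$. Define
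$$Y=\operatorname{diag}(y_j/\rho^j)_{j=0}^D,\qquad N=Y^{-1}BT_h .$$
Then $N$ is lower trapezoidal, $y^TN=0$, $\|N\|_2=O(1)$ and $\sigma_{\min}(N)=\Omega(1/D)$. For $k<K$,
$$Ne_k=Y^{-1}\big(e_k-\beta(e_{k+1}+\dots+e_{k+w})\big).\tag{3.5}$$
Entry $k$ of this column is at least $1/(1+\eta)$, and the other entries have modulus at most $\beta$.

Gram–Schmidt from the last column to the first gives $N=\Lambda A$. The matrix $\Lambda$ is lower trapezoidal, with orthonormal columns spanning $y^\perp$. The matrix $A=\Lambda^TN$ is lower triangular and has the same singular values as $N$. By (3.5), for $k<K$ the column $a_k=Ae_k$ has norm at most $\sqrt{w+1}$ and is supported on $k,\dots,k+w$.

**Realizing the model in $\mathcal U$.** The columns of $Z$ span $y^\perp$. We can therefore write $Z=\Lambda TW$, with $W$ orthogonal and $T$ lower triangular with positive diagonal.

Let $V$ be the polar factor of $Z$. Both $y$ and $\Lambda$ are functions of $V$, the matrix $O=\Lambda^TV$ is orthogonal, and
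$$TT^T=O(Z^TZ)O^T .$$
Condition on any $V$ for which $y$ is graded. By (G3), $T$ has independent entries, with $T_{jj}\sim\chi_{D+1-j}$ and standard Gaussians below the diagonal. Its mean $\Delta=\mathbb ET$ is diagonal, with $\sqrt{D-j}\le\Delta_{jj}\le\sqrt{D+1}$. Set
$$X_2=Q_2W^T\Delta^{-1}A .$$
The singular values of $X$ are $1$ and those of $\Delta^{-1}A$, so $\kappa(X)=O(D^{3/2})$. Moreover,
$$G_IX_2=0,\qquad G_JX_2=\Lambda T\Delta^{-1}A .$$
The last matrix is lower trapezoidal, which supplies all the zeros required in part (a). Its conditional mean is $N$.

For $k<K$, the support of $a_k$ gives
$$\|\Delta^{-1}a_k\|_2^2\le\frac{w+1}{\varepsilon D-w}=O(1/D).$$
Write each $\chi$ variable as the norm of a Gaussian vector. Each entry of $\Lambda T\Delta^{-1}a_k$ is then an $O(D^{-1/2})$-Lipschitz function of independent standard Gaussians. Given $G_I$ and $G_J$, an entry of $GX_2e_k$ outside $I\cup J$ is centered Gaussian with variance $O(1/D)$.

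Fix $\theta>0$ with $\beta+\theta\le\alpha\big((1+\eta)^{-1}-\theta\big)$. By (G1), except with probability $2nDe^{-\Omega(D)}$, the first $K$ columns of $GX_2$ differ entrywise by at most $\theta$ from the vectors (3.5), extended by zeros. Hence $\mu_k\le\alpha$ for $s<k\le M$.

This proves part (a). Part (c) follows from (3.4) and $K\le(1-\varepsilon)^2\sqrt{2H/\gamma}$. By (3.1), the failure probabilities sum to at most $e^{-u}$. ∎

### 3.3. Counting graded dependencies

Let $r=\lfloor\sqrt{D/\ln n}\rfloor$, which tends to infinity. Fix disjoint tuples $J_1,\dots,J_r$, each of length $D+1$. Call the other $n'=n-r(D+1)$ rows the *pool*.

We have $r(D+1)\ln n=o(H)$. Since $H\le m\ln n$, it follows that $n'=n-o(m)$. Lowering either argument of a binomial coefficient by one costs at most a factor $n$ here. The number $\mathcal N=\binom{n'}s$ of $s$-element subsets of the pool thus satisfies
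$$\ln\mathcal N\ge H-(r+1)(D+1)\ln n=H-o(H).\tag{3.6}$$

**Lemma 3.2.** With high probability, at least $e^{-u/2}\,r\mathcal N\varphi_0$ of the pairs $(I,J_l)$, with $I$ in the pool and $l\le r$, are graded.

*Proof.* We apply the second moment method after conditioning on the rows in $J_l$.

**The conditional probability.** For a positive definite matrix $\Sigma$ of order $D+1$ and a unit vector $x$, put
$$f_\Sigma(x)=(\det\Sigma)^{1/2}(x^T\Sigma x)^{-(D+1)/2},\qquad \varphi(\Sigma)=\int_{\mathcal B}f_\Sigma .$$
Integration is against the uniform probability measure on the sphere, and $\mathcal B$ is the set of $x$ for which $x/x_0$ is graded. By polar coordinates, $f_\Sigma$ is the density of the direction of $\Sigma^{-1/2}g$ for standard Gaussian $g$.

Suppose that $RR^T=\Sigma$ and that $Q$ is a uniformly random matrix with $D$ orthonormal columns. The law of $\Sigma^{-1/2}RQ$ is invariant under left orthogonal transformations, so its left null direction is uniform. The left null direction of $RQ$ therefore has density $f_\Sigma$. In particular, given $R=G_{J_l}$, each pair $(I,J_l)$ is graded with probability $\varphi(RR^T)$.

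Call $R$ *typical* if its singular values lie within $3\sqrt D$ of $\sqrt m$. By (G2), all $r$ blocks are typical with high probability. For typical $R$ and $\Sigma=RR^T$, (3.1) gives
$$f_\Sigma\ge\big(\sigma_{\min}(R)/\sigma_{\max}(R)\big)^{D+1}\ge e^{-o(u)}.$$
Together with (3.2), this yields
$$\varphi(\Sigma)\ge e^{-o(u)}\varphi_0\ge e^{-(1-\varepsilon)H}.\tag{3.7}$$

If $G_{J_l}$ is typical, let $\zeta_l$ be the number of graded pairs $(I,J_l)$ divided by $\mathcal N\varphi(\Sigma)$. Otherwise let $\zeta_l=1$. Given $\Sigma$ and the pool, the block $G_{J_l}$ is still uniformly rotated, so $\mathbb E[\zeta_l\mid\text{pool}]=1$. The $\zeta_l$ are conditionally independent given the pool, and hence uncorrelated.

It now suffices to prove that
$$\mathbb E\,\zeta_l^2=O(1).\tag{3.8}$$
Indeed, Chebyshev's inequality then gives $\sum_l\zeta_l\ge r/2$ with high probability, and (3.7) proves the lemma.

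Fix a typical $R=G_{J_l}$. Let $I,I'$ be independent uniform $s$-subsets of the pool, and let $j=|I\cap I'|$. Then
$$\mathbb E[\zeta_l^2\mid R]=\mathbb E_{I,I'}\,\frac{\mathbb P\big((I,J_l)\text{ and }(I',J_l)\text{ are graded}\mid R\big)}{\varphi(\Sigma)^2}.\tag{3.9}$$
Choose a fixed $\delta\in(0,1)$ with $2\delta(1+\log_2(e/\delta))\le\varepsilon/2$.

**Overlaps $j>(1-\delta)m$.** Here $I'$ arises from $I$ by exchanging fewer than $\delta m$ indices. Given $I$, the number of such sets is at most
$$\Big(\sum_{i\le\delta m}\binom ni\Big)^2\le\Big(\frac{en}{\delta m}\Big)^{2\delta m}\le e^{\varepsilon H/2},$$
where we used $H\ge m\ln(n/m)\ge m\ln2$. The ratio in (3.9) is at most $1/\varphi(\Sigma)$. By (3.6) and (3.7), these overlaps contribute at most
$$\frac{e^{\varepsilon H/2}}{\mathcal N\varphi(\Sigma)}\le e^{-\varepsilon H/2+o(H)}=o(1).$$

**Overlaps $j\le(1-\delta)m$.** Let $P$ project onto the orthogonal complement of the $j$ common rows. Its range is uniformly distributed, of dimension $\nu=m-j\ge\delta m\ge4D$. Given the common rows, the null spaces of $G_I$ and $G_{I'}$ are independent uniform $D$-dimensional subspaces of that range. The probability in (3.9) therefore equals $\mathbb E\,\varphi(RPR^T)^2$.

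Put $C=\Sigma^{-1/2}RPR^T\Sigma^{-1/2}$. The definition of $f$ gives
$$f_{RPR^T}(x)=f_\Sigma(x)\,f_C(x'),\qquad x'=\Sigma^{1/2}x/\|\Sigma^{1/2}x\|_2 .$$
The law of $C$ is invariant under orthogonal conjugation. Cauchy–Schwarz on $\mathcal B$, with weight $f_\Sigma$, thus yields
$$\mathbb E\,\varphi(RPR^T)^2\le\varphi(\Sigma)^2\;\mathbb E f_C(e_0)^2 .$$

The last expectation can be computed exactly. Let $v_0,\dots,v_D$ be the orthonormal rows of $\Sigma^{-1/2}R$, so that $C$ is the Gram matrix of the vectors $Pv_i$. Let $b_i$ be the squared length of the projection of $v_i$ onto
$$E_i=\operatorname{range}(P)\cap\{v_0,\dots,v_{i-1}\}^\perp .$$
Gram–Schmidt gives $\det C=b_0b_1\cdots b_D$ and $C_{00}=b_0$.

Rotations fixing $v_0,\dots,v_{i-1}$ preserve $b_0,\dots,b_{i-1}$ and the law of $P$. Given these earlier values, $E_i$ is therefore a uniform $(\nu-i)$-dimensional subspace of an $(m-i)$-dimensional space. So the $b_i$ are independent $\operatorname{Beta}(\frac{\nu-i}2,\frac j2)$ variables, with $b_i=1$ if $j=0$. Their moments give
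$$
\begin{aligned}
\mathbb Ef_C(e_0)^2&=\mathbb Eb_0^{-D}\prod_{i=1}^D\mathbb Eb_i=\prod_{i=1}^D\frac{(m-2i)(\nu-i)}{(\nu-2i)(m-i)}\\
&=\prod_{i=1}^D\Big(1+\frac{ij}{(\nu-2i)(m-i)}\Big)\le e^{tj},
\end{aligned}
$$
where $t=4D^2/(\delta m^2)=o(1)$.

It remains to average over $j$. We have $\mathbb E\binom jk\le\binom sk(s/n')^k$ and $n'\ge n/2$. Hence
$$\mathbb Ee^{tj}=\sum_k(e^t-1)^k\,\mathbb E\binom jk\le\exp\frac{(e^t-1)s^2}{n'}\le\exp\frac{16D^2}{\delta n}.$$
This is bounded, because $D^2=O(H)$ and $H\le n$. Thus (3.8) holds. ∎

*Proof of Proposition 2.3.* The expected number of graded pairs $(I,J_l)$ for which the conclusion of Lemma 3.1 fails is at most $e^{-u}r\mathcal N\varphi_0$. By Markov's inequality, with high probability there are fewer than $e^{-u/2}r\mathcal N\varphi_0$ of them. Lemma 3.2 then supplies a graded pair for which that conclusion holds. This gives (a) and (c), and (3.3) gives (b).

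By (G2) and $n\ge2m$, we also have $\kappa(G)=O(1)$ with high probability. The maximum norms of the columns of $GX$ differ by a factor of at most $\sqrt n\,\kappa(GX)$. The rescaled basis therefore satisfies $\kappa(L)\le\sqrt n\,\kappa(GX)^2\le n^{O(1)}$. ∎

## 4. The best basis

We turn to the second question, now for deterministic subspaces. Let $\mathbf c_{\rm opt}(\mathcal U)=\min_S\mathbf c(S)$. A natural benchmark is the bound $\mathbf c_{\rm opt}\le\sqrt n$ conjectured by Goreinov, Tyrtyshnikov and Zamarashkin [5], which is used for comparison in the experiments of [4]. Sun [11] gives counterexamples for standard selection strategies when $m=2$. The example below applies to all bases at once.

**Theorem 4.1.**

* (i) Every subspace satisfies $\mathbf c_{\min}\le\min\{\sqrt{1+m(n-m)},\;m\,\mathbf c_{\rm opt}\}$.
* (ii) Let $m\ge2$ and $q\ge3m^3$ be integers, and let $n=mq+\binom m2$. There is an $m$-dimensional subspace of $\mathbb R^n$ with
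$$\mathbf c_{\min}>\sqrt n\qquad\text{and}\qquad \mathbf c_{\min}\ge\tfrac{\sqrt3}2\sqrt m\;\mathbf c_{\rm opt}.$$

*Proof.* (i) This is the maximal volume argument of [5], combined with Lemma 2.1. Let $S$ maximize $|\det U_S|$. By Cramer's rule, the entries of $UU_S^{-1}$ have modulus at most one. Its columns therefore form a chain, and $\mathbf c(S)^2\le1+m(n-m)$. If $S_\star$ is optimal, the factorization $U_S^{-1}=U_{S_\star}^{-1}(U_{S_\star}U_S^{-1})$ gives $\mathbf c(S)\le m\,\mathbf c_{\rm opt}$.

(ii) Let $F$ contain $q$ copies of each unit row $e_i^T$, and one row $2(e_i-e_j)^T$ for each pair $i<j$. Let $\mathcal U$ be its range, so that
$$\mathbf c(S)=\max_{x\ne0}\frac{\|Fx\|_2}{\|F_Sx\|_2}.$$
We have $F^TF=(q+4m)\mathbb I-4\mathbf 1\mathbf 1^T$. Selecting one copy of each unit row gives $\mathbf c_{\rm opt}^2\le q+4m\le4q/3$.

A chain cannot contain two unit rows. If $e_j^T$ came after $e_i^T$, its chain vector $Fx$ would have $x_i=0$ and $x_j=1$, and hence an entry of modulus two. On the other hand, a chain of length $m$ must contain a unit row, since all difference rows annihilate $\mathbf 1$. Its index set $S$ thus consists of one row $e_i^T$ and $m-1$ independent difference rows. The latter are the edges of a spanning tree on $\{1,\dots,m\}$.

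Choose a leaf $j\ne i$ of this tree, and put $x=\mathbf 1+te_j$ with $t=1/(4m)$. Then $\|F_Sx\|_2^2=1+4t^2=1+t/m$ and $\|Fx\|_2^2\ge q(m+2t)$. Hence
$$\mathbf c(S)^2\ge mq\Big(1+\frac1{4m^2+1}\Big)>mq+\binom m2=n .$$
Comparing $\mathbf c_{\min}^2>mq$ with $\mathbf c_{\rm opt}^2\le4q/3$ gives the last claim. ∎

By Lemma 2.1(a) and the proof of (i), the lower bounds in (ii) also hold for Q-DEIM on every basis and for maximal volume selection.

## 5. Conclusions and Future Work

For random subspaces with $n\ge2m$ and $\log n=o(m)$, we have found the best a priori DEIM bound that is valid for all orthonormal bases, up to a factor $1+o(1)$ in the exponent. It is much smaller than $2^m$ but exceeds every polynomial in $n$. Bad bases thus exist for most subspaces, which supports the use of a basis-invariant selection such as Q-DEIM. Theorem 2.2(iii) shows that the basis should be orthonormalized before Q-DEIM is applied. Theorem 4.1 shows that optimizing the basis cannot always make DEIM nearly optimal.

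Two questions remain open. First, the lower bounds in Theorem 2.2 are asymptotic existence statements. They do not say that a randomly chosen basis is bad, and we do not know whether a bad basis can be found in polynomial time. Second, Theorem 4.1 places the worst possible ratio $\mathbf c_{\min}/\mathbf c_{\rm opt}$ between order $\sqrt m$ and $m$, and we have not determined its exact order.

## References

[1] S. Chaturantabut and D. C. Sorensen, *Nonlinear model reduction via discrete empirical interpolation*, SIAM J. Sci. Comput., 32 (2010), pp. 2737–2764.

[2] L. Chen, Z. Liu, W. He, and B. Dong, *Iteris: Agentic research loops for computational mathematics*, arXiv:2606.02484, 2026.

[3] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[4] Z. Drmač and S. Gugercin, *A new selection operator for the discrete empirical interpolation method – improved a priori error bound and extensions*, SIAM J. Sci. Comput., 38 (2016), pp. A631–A648; arXiv:1505.00370.

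[5] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[6] H. Huang and K. Tikhomirov, *Average-case analysis of the Gaussian elimination with partial pivoting*, Probab. Theory Related Fields, 189 (2024), pp. 501–567.

[7] W. Kahan, *Numerical linear algebra*, Canad. Math. Bull., 9 (1966), pp. 757–801.

[8] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[9] D. C. Sorensen and M. Embree, *A DEIM induced CUR factorization*, SIAM J. Sci. Comput., 38 (2016), pp. A1454–A1482; arXiv:1407.5516.

[10] D. A. Spielman and X. Yu, *Large growth happens: Gaussian elimination with partial pivoting on random matrices*, arXiv:2610.08701, 2026.

[11] B. Sun, *Selecting $2\times2$ submatrices with optimally bounded inverses*, arXiv:2611.34506, 2026.

[12] L. N. Trefethen, *Instability of Gaussian elimination is exponentially rare (proof of partial result)*, arXiv:2610.04761, 2026.

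[13] J. Urschel, *On the growth factor of random matrices*, arXiv:2610.06785, 2026.
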